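\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{emp}{Example}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Ent}{\mathcal{M}_{\rm ent}}
\newcommand{\Fac}{\mathcal{M}_{\rm fac}}

\title{\bf Dynamic Matrix Recovery under Inhomogeneous Smoothness: A Doubling Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic low-rank matrices are usually recovered by pooling neighboring observations, with one bandwidth for all rows and columns. We determine what can be achieved when each row and column is irregular at its own unknown times. On the Besov scale, such a trajectory has a smoothness $\beta_0$ visible to linear smoothers and a larger smoothness $\beta$ visible to nonlinear ones. If the assumption is placed on the entries, the minimax rate is governed by $\beta_0$, and the classical advantage of nonlinear smoothing disappears. If it is placed on the factors, the minimax rate is governed by $\beta$. Our main result is that the rate attainable in polynomial time is then governed by $\min(\beta,2\beta_0)$. We give an adaptive spectral algorithm that reaches this rate, up to logarithms, with no eigengap, condition number or signal strength assumption. We prove matching lower bounds for low-degree polynomials and, under the planted clique conjecture and on a range of sample sizes, for all polynomial-time estimators.
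\end{abstract}

\section{Introduction}

Rating tables and interaction networks are often modeled as low-rank matrices that change with time and are only partly observed. \citet{cyy} formulated their recovery as the dynamic trace regression
\begin{equation}\label{model}
Y_{ti}=\Tr(X_{ti}^\top M_t)+\xi_{ti},\qquad i=1,\dots,n,\quad t=1,\dots,T,
\end{equation}
where $M_t\in\R^{m\times m}$ has rank at most $r$. Write $N=nT$ and
\[
\rho(s)=(rm/N)^{2s/(2s+1)} .
\]
For matrix completion with twice differentiable entries, they showed that kernel pooling with a nuclear norm penalty has mean squared error $\rho(2)$, up to a logarithm. A common bandwidth suits a matrix that is equally smooth everywhere. Users, however, change their habits at different moments, and so do the items they rate. For a single curve, \citet{dj} showed that nonlinear methods handle such inhomogeneity at a faster rate than any linear smoother. We ask how much of that gain is available for a dynamic matrix.

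One line of research on \eqref{model} combines local averaging with a low-rank fit. It includes \citet{xd}, the local polynomial estimator of \citet{zhou}, which is nearly minimax for H\"older entries, and the smoothed spectral methods of \citet{pz} and \citet{kv} for networks. Another line lets nodes change individually. \citet{pensky} obtained minimax rates for dynamic block models by combinatorial least squares, and \citet{zhao22} studied shrinkage priors for factors with sparse changes. For latent positions of bounded variation, \citet{zhao24} proved a lower bound with exponent $2/3$ and matched it when all increments are uniformly small. To our knowledge, the guarantees in this second line do not come with polynomial running times.

Two difficulties arise. A row can be smoothed on its own only after the column factors have been learned, and these may be weak, ill-conditioned and moving. Moreover, the irregularities of the columns act as gross errors when the rows are estimated, and conversely. The usual ways of separating a low-rank matrix from gross errors need incoherence, or pay for the size of the entries \citep{clmw,anw}.

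Our contributions concern trajectories with Besov smoothness $\beta$ and integrability $p\le2$, whose linear smoothness is $\beta_0=\beta-1/p+1/2$. First, we give a polynomial-time estimator with error
\begin{equation}\label{law}
\rho\big(\min(\beta,2\beta_0)\big),
\end{equation}
up to logarithms, when the factor trajectories have this smoothness. Second, we show that \eqref{law} is a computational limit, although exhaustive search attains $\rho(\beta)$. Efficient algorithms can thus double the linear smoothness and, subject to the planted clique conjecture, can do no more. Third, we show that $\rho(\beta_0)$ is the minimax rate when the assumption is placed on the entries alone. The distinction between entry dynamics and factor dynamics, which \citet{cyy} emphasize, therefore affects the exponent whenever $p<2$.

Section \ref{sec:method} describes the classes and the algorithm. Section \ref{sec:theory} states the results and their ranges of validity. The proofs follow the references.

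\section{Methodology and Algorithm}\label{sec:method}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\e_j$ for the canonical vectors, $P^\perp$ for the complement of an orthogonal projector $P$, and $\ell=\log N$. A \emph{line} is a row or a column. For convenience, $m$ and $T$ are powers of two.

\begin{assump}\label{a:design}
The $X_{ti}$ are uniform on $\{\e_j\e_k^\top:1\le j,k\le m\}$, the $\xi_{ti}$ are standard normal, and all these variables are independent. Also $r\le m$ and $N\ge2rm$.
\end{assump}

This assumption holds throughout. The loss is
\[
\mathcal L(\widehat M,M)=\frac1{m^2T}\sum_{t=1}^T\|\widehat M_t-M_t\|_F^2 .
\]
All intervals are dyadic subintervals of $\{1,\dots,T\}$, and the length of $I$ is $|I|=\#I/T$. Fix an integer $q\ge1$. For a vector-valued sequence $f$, let
\[
\osc(f,I)=\min_{\deg\pi<q}\ \max_{t\in I}\|f(t)-\pi(t)\|
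\]
be its distance from the polynomials on $I$. Given $\alpha\ge0$, $0<p\le2$ and $L\ge1$, let $\mathcal B$ consist of the sequences with $\max_t\|f(t)\|\le1$ and
\begin{equation}\label{ball}
\Big\{\sum_{|I|=h}\osc(f,I)^p\Big\}^{1/p}\le Lh^\alpha\qquad\text{for every dyadic }h .
\end{equation}
We put
\[
\beta=\alpha+1/p,\qquad \beta_0=\alpha+1/2,
\]
and assume $\beta\le q$. Condition \eqref{ball} is the dyadic form of the description of $B^\beta_{p,\infty}$ by oscillations \citep{triebel}. For $\alpha=0$ it covers bounded $p$-variation. We consider two classes of paths:
\begin{align*}
\Ent&=\{M:\ \rank M_t\le r\text{ for all }t,\ \text{ and }t\mapsto M_t(j,k)\text{ lies in }\mathcal B\text{ for all }j,k\},\\
\Fac&=\{M:\ M_t(j,k)=u_j(t)^\top v_k(t),\ \text{ with $\R^r$-valued }u_j,v_k\in\mathcal B\}.
\end{align*}
The second is contained in the first after $q$ and $L$ are enlarged.

\begin{emp}[Homogeneous smoothness]
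Bounded entries with bounded second derivatives, as in \citet{cyy}, give a path in $\Ent$ with $q=p=2$ and $\beta=\beta_0=2$.
\end{emp}

\begin{emp}[Individual events]\label{ex:events}
Suppose that each factor trajectory is $\beta$-smooth except at a bounded number of its own times, where its derivative of integer order $\alpha\le\beta-1/2$ jumps. The path then lies in $\Fac$ with $1/p=\beta-\alpha$.
\end{emp}

Under Assumption \ref{a:design}, the unconstrained estimator of \citet{cyy} soft-thresholds the singular values of
\begin{equation}\label{pool}
\bar Z_t=\frac{m^2}{n}\sum_{\tau,i}w_{t\tau}Y_{\tau i}X_{\tau i},\qquad w_{t\tau}\ge0,\quad\sum_\tau w_{t\tau}=1 .
\end{equation}
We replace the kernel by the multiwavelets of \citet{alpert}, with inner product $T^{-1}\sum_tf(t)g(t)$. For an interval $J$, consider the functions supported on $J$ that are polynomials of degree at most $2q-2$ on each half and are orthogonal to all such polynomials on $J$. Choose an orthonormal basis of this space, padded with zeros to $2q-1$ elements. A \emph{level} of scale $h$ consists of the $i$th element $\psi_J$ for every $J$ of length $h$, with $i$ fixed. An orthonormal basis of the global polynomials completes the system, each of its elements forming a level of scale one. Equivalence of norms for polynomials gives $|\psi_J|\le C_qh^{-1/2}$.

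Split the observations at each time into $F=\lceil C_0\ell^3\rceil$ equal folds, discarding any remainder, and let $N_0$ be the total size of a fold. On a given level define
\[
W_J=\frac1{mT}\sum_t\psi_J(t)M_t,\qquad Z_J=\frac m{N_0}\sum_{(t,i)\in\text{fold}}\psi_J(t)Y_{ti}X_{ti}.
\]
Each fold gives an unbiased copy $Z_J$ of $W_J$. By Parseval's identity, it suffices to estimate the $W_J$ in Frobenius norm.

The algorithm rests on the following structure, a discrete paraproduct in the sense of \citet{bony}. For the short intervals $J$ inside a longer interval $I$,
\begin{equation}\label{decomp}
W_J=A_J+B_J+R_J .
\end{equation}
Here $A_J$ pairs the fast part of the row factors with the slow part of the column factors, so the rows of all the $A_J$ lie in one small subspace. Likewise, the columns of all the $B_J$ lie in one small subspace. The remainder is a product of two oscillations, and this is the source of the doubling.

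Set
\[
\varepsilon=C_1\ell^5/N,\quad \eta=m\varepsilon,\quad \bar r=qr,\quad D=\bar r\lceil6\ell\rceil,\quad K_S=|S|/h,\quad \kappa_S=100D\varepsilon\sqrt{K_S},
\]
where $C_0$ and then $C_1$ are large constants depending only on $q$. A \emph{new} fold is one not used in an earlier step or round. Different levels and intervals may share folds.

\begin{algo}\label{alg}
On each level of scale $h\ge\eta$, run Steps 1--3 for every interval $I$ with $|I|\ge h$, and then run Step 4.
\begin{enumerate}
\item \emph{Compress both sides.} Start from projectors $P=Q=0$ on $\R^m$ and repeat $\lceil6\ell\rceil$ times. From two new folds form $\widetilde Z_J=Q^\perp Z_JP^\perp$ and $\widetilde Z'_J=Q^\perp Z'_JP^\perp$. Add to the range of $P$ the top $\bar r$ eigenvectors of the symmetric part of $\sum_{J\subset I}\widetilde Z_J^\top\widetilde Z'_J$. Do the same for $Q$ with $\sum_{J\subset I}\widetilde Z_J\widetilde Z_J'^\top$.

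\item \emph{Resolve rows.} For each interval $S\subset I$ with $|S|\ge h$, let $\theta_j=(\e_j^\top W_JP)_{J\subset S}$. Each fold gives a copy $y_j$ of this vector. If $|S|=h$, call every row \emph{resolved} at $S$ and let $\Pi_S$ be the identity. Otherwise start from $\Pi=0$ with all rows active, and repeat $\lceil21\ell^2\rceil$ times:
\begin{enumerate}
\item Let $\hat x_j$ be the median of $\langle\Pi^\perp y_j,\Pi^\perp y_j'\rangle$ over $\lceil80\ell\rceil$ new pairs of folds. Permanently deactivate the rows with $\hat x_j\le10\kappa_S$.
\item From one new fold, form the matrix with rows $\Pi^\perp y_j/\sqrt{\hat x_j}$ for active $j$. Add its top $\bar r$ right singular vectors to the range of $\Pi$.
\end{enumerate}
Call the deactivated rows resolved at $S$, and let $\Pi_S$ be the final projector.

\item \emph{Assemble.} For each row $j$, the maximal intervals at which it is resolved partition $I$. On each such $S$, estimate $\theta_j$ by $\Pi_Sy_j$, using a new fold. This estimates $W_JP$. The transposed procedure estimates $QW_J$. Put
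$\widehat W_J^I=\widehat{W_JP}+\widehat{QW_J}\,P^\perp$ and clip its entries at $\pm\sqrt h/m$.

\item \emph{Select.} The candidates on $I$ are zero and $\widehat W^I$. If $|I|=h$, a further candidate is the first-fold $Z_I$, with singular values soft-thresholded at $\sqrt\eta$ and entries then clipped in the same way. Using a new fold $Z$, choose a partition into intervals and a candidate on each to minimize
\[
\sum_J\{\|\widehat W_J\|_F^2-2\langle Z_J,\widehat W_J\rangle\}+\eta\cdot(\text{number of intervals}).
\]
\end{enumerate}
Output $\widehat M_t=m\sum_{\rm levels}\sum_J\psi_J(t)\widehat W_J$, with entries clipped to $[-1,1]$.
\end{algo}

Step 4 is a dynamic program on the dyadic tree \citep{donoho}. The other steps use polynomially many eigenvalue decompositions and medians, so the running time is polynomial. Step 1 is a two-sided form of greedy rank pursuit \citep{sgs}, Step 2 iterates spherical principal components \citep{locantore}, and the partition in Step 3 resembles a hierarchical matrix \citep{hackbusch}. The algorithm never separates $A_J$ from $B_J$, which is why it needs no identifiability condition.

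\section{Theoretical Guarantees}\label{sec:theory}

Constants $c,C$ and those implicit in $\lesssim$ depend only on $q,\alpha,p$ and $L$.

\subsection{General error bound}

The first result does not involve smoothness.

\begin{thm}\label{t:block}
Let $n\ge F$, and let the entries of the $M_t$ lie in $[-1,1]$. Fix a level of scale $h\ge\eta$ and an interval $I$ with $|I|\ge h$. Suppose that \eqref{decomp} holds for $J\subset I$, that the rows of all the $A_J$ span at most $\bar r$ dimensions, and that so do the columns of all the $B_J$. Put
\[
a_j(S)=\sum_{J\subset S}\|\e_j^\top A_J\|^2,\qquad a_{m+k}(S)=\sum_{J\subset S}\|B_J\e_k\|^2\qquad(1\le j,k\le m).
\]
Then, with $S$ ranging over the subintervals of $I$ of length at least $h$,
\begin{align*}
\E\sum_{J\subset I}\|\widehat W^I_J-W_J\|_F^2\lesssim{}&\ \ell\Big\{\sum_{J\subset I}\|R_J\|_F^2+r\eta\sqrt{K_I}+\sum_S\sum_{j=1}^{2m}\min\big(a_j(S),\,r\varepsilon\sqrt{K_S}\big)\Big\}\\
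&+K_I\big(r^2\ell^2\varepsilon+r\eta^2/h\big).
\end{align*}
\end{thm}

Estimating $K_I$ low-rank matrices separately would cost $r\eta K_I$. The theorem replaces $K_I$ by its square root in the leading term. Each irregular line adds a charge that is capped, however large its irregularity.

\subsection{Rates of convergence}

\begin{thm}\label{t:upper}
Let $n\ge F$. The output of Algorithm \ref{alg} satisfies
\begin{enumerate}
\item[(i)] $\sup_{\Fac}\E\mathcal L(\widehat M,M)\le C\ell^8\rho\big(\min(\beta,2\beta_0)\big)$, provided $N\le m^2(m/r)^{4\beta_0}$;
\item[(ii)] $\sup_{\Ent}\E\mathcal L(\widehat M,M)\le C\ell^8\rho(\beta_0)$.
\end{enumerate}
\end{thm}

The algorithm uses $q$ and $r$, but not $\alpha$, $p$, $L$ or the choice of class. The condition in (i) holds whenever $N\le m^2$. For $r=1$ it holds at least up to $N=m^4$.

Our lower bounds use paths of rank one, so they persist for any bounded rank. They are built from smooth bumps and hold in the following regime.

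\begin{assump}\label{a:regime}
$r=1$, $n\le m$, $N\le m^{2\beta_0+3/2}$, and $m$ exceeds a sufficiently large constant.
\end{assump}

\begin{thm}\label{t:minimax}
There is an estimator, based on exhaustive search, whose risk on $\Fac$ is at most $C\ell^3\rho(\beta)$. Under Assumption \ref{a:regime},
\[
\inf_{\widehat M}\sup_{\Fac}\E\mathcal L\ge c\rho(\beta),\qquad \inf_{\widehat M}\sup_{\Ent}\E\mathcal L\ge c\rho(\beta_0).
\]
\end{thm}

The second bound shows that one cannot find the rate on $\Ent$ by inserting $N/(rm)$ observations into the scalar minimax rate. Pooling remains at the slower rate even on the smaller class.

\begin{prop}\label{p:pool}
Under Assumption \ref{a:regime}, there is a path in $\Fac$ on which soft-thresholding of \eqref{pool} has risk at least $c\rho(\beta_0)$. This holds for all deterministic weights and all, possibly data-driven, thresholds.
\end{prop}

\subsection{Complexity analysis}

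For $\beta\le2\beta_0$, Algorithm \ref{alg} is minimax up to logarithms. This case includes every $p\ge1$. For $\beta>2\beta_0$, the remaining gap is computational.

\begin{thm}\label{t:degree}
Let Assumption \ref{a:regime} hold. Suppose that each entry of $\widehat M$ is a polynomial of degree at most $\Delta\ge1$ in the responses, with coefficients depending arbitrarily on the design. Then
\[
\sup_{\Fac}\E\mathcal L(\widehat M,M)\ge c\,\Delta^{-4}\rho(2\beta_0).
\]
\end{thm}

The proof uses the method of \citet{sw}, which \citet{lg} applied to static graphon estimation. To cover all efficient estimators we use the search form of the \emph{planted clique conjecture}. It states that, for each $\delta\in(0,1/2)$, no randomized polynomial-time algorithm finds a clique planted on $2\lfloor m^{1/2-\delta}\rfloor$ random vertices of $G(2m,1/2)$ with probability tending to one along a sequence $m\to\infty$. As in \citet{bbh}, algorithms may use real arithmetic and Gaussian random numbers.

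\begin{thm}\label{t:clique}
Assume the planted clique conjecture. Let $m\to\infty$ along a sequence satisfying Assumption \ref{a:regime} and $N\ge m^{2+1/(4\beta_0)}$. For every $\delta>0$, no randomized polynomial-time estimator has
\[
\sup_{\Fac}\E\mathcal L(\widehat M,M)=O\big(m^{-3\delta}\rho(2\beta_0)\big).
\]
\end{thm}

This range of $N$ is nonempty for every $\alpha\ge0$, and it is an interval of powers of $m$ when $\alpha>0$. For smaller $N$, our evidence of hardness is Theorem \ref{t:degree} alone. We do not claim optimal logarithms or optimal dependence on a growing rank.

The table lists the exponents of $m/N$ in Example \ref{ex:events}. With jumps in velocity, the exponent $4/5$ of \citet{cyy} is lost by pooling and restored by Algorithm \ref{alg}. Further smoothness between the events raises the efficient exponent to $6/7$, where it stops.

\begin{center}
\begin{tabular}{cc|ccc}
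\hline
$\alpha$&$\beta$&minimax on $\Ent$&polynomial time on $\Fac$&minimax on $\Fac$\\
\hline
0&2&$1/2$&$2/3$&$4/5$\\
1&2&$3/4$&$4/5$&$4/5$\\
1&4&$3/4$&$6/7$&$8/9$\\
2&6&$5/6$&$10/11$&$12/13$\\
\hline
\end{tabular}
\end{center}

\section{Proof of Theorem \ref{t:block}}

In all upper bounds we condition on $\max|\xi_{ti}|\le4\sqrt\ell$, which fails with probability at most $2N^{-7}$. The noises remain independent and centered, with $|Y_{ti}|\le5\sqrt\ell$ and $\E(Y_{ti}^2\mid X_{ti})\le2$.

We will discard $O(N^5)$ further events, each of probability at most $N^{-10}$. By clipping, the error on any level is at most 4, so these events contribute negligibly. Whenever a new fold is used, we condition on the earlier ones.

\begin{lemma}\label{l:noise}
Let $E_J=Z_J-W_J$ come from one fold, for $K$ intervals $J$ of a level with $h\ge\eta$. Let $E\in\R^{Km\times m}$ be their vertical stack, and put $\sigma^2=2/N_0$. Then $\sigma^2\ell\le\varepsilon/10$, and $\operatorname{Var}\langle E,H\rangle\le\sigma^2\|H\|_F^2$ for every fixed $H$. Each of the following holds with probability at least $1-N^{-10}$.
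\begin{enumerate}
\item[(a)] For fixed $H\in\R^{Km\times m}$, we have $\|H^\top E\|\le\sqrt\eta\,\|H\|$.
\item[(b)] For a fixed projector $P$ of rank at most $D$ and a fixed set of $a$ rows, the matrix with rows $(\e_j^\top E_JP)_J$ has squared spectral norm at most $\varepsilon(a+KD)+\eta^2/h$.
\item[(c)] For fixed $H$ with entries bounded by $2\sqrt h/m$, we have $|\langle E,H\rangle|\le\|H\|_F^2/4+\eta/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $E=\sum_i(\zeta_i-\E\zeta_i)$ with independent $\zeta_i$. Each $\zeta_i$ has at most one nonzero entry, at a position $(J_i,j_i,k_i)$, of size at most $b=Cm\sqrt\ell/(N_0\sqrt h)$. Since $T^{-1}\sum_t\psi_J(t)^2\le1$, every $f\ge0$ satisfies
\begin{equation}\label{second}
\sum_i\E\{\|\zeta_i\|^2f(J_i,j_i,k_i)\}\le\sigma^2\sum_{J,j,k}f(J,j,k).
\end{equation}
This gives the variance bound. For any prescribed $c>0$, a large $C_1$ ensures $\sigma^2\ell\le c\varepsilon$ and $b\ell\le c\eta/\sqrt h\le c\sqrt\eta$.

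We use the matrix Bernstein inequality \citep[Theorem 1.6]{tropp}. Consider independent centered matrices $\Xi_i$, of dimensions polynomial in $N$, with $\|\Xi_i\|\le b'$. If $\|\sum\E\Xi_i\Xi_i^\top\|$ and $\|\sum\E\Xi_i^\top\Xi_i\|$ are at most $v$, then $\|\sum\Xi_i\|\le C(\sqrt{v\ell}+b'\ell)$ with probability at least $1-N^{-10}$. By \eqref{second}, in the three cases we may take $(v,b')$ equal to
\[
(\sigma^2m\|H\|^2,\ 2b\|H\|),\qquad(\sigma^2(a+KD),\ 2b),\qquad(\sigma^2\|H\|_F^2,\ 4b\sqrt h/m).
\]
The first uses $\|H\|_F^2\le m\|H\|^2$. The three claims follow.
\end{proof}

Write $\|R\|_F^2=\sum_{J\subset I}\|R_J\|_F^2$ and $\tau=3\eta\sqrt{K_I}$.

\begin{lemma}\label{l:compress}
After Step 1, $\sum_{J\subset I}\|Q^\perp W_JP^\perp\|_F^2\le\|R\|_F^2+9\bar r\tau$.
\end{lemma}

\begin{proof}
In a given round, let $X$ be the vertical stack of the matrices $X_J=Q^\perp W_JP^\perp$, and let $X+E_1$ and $X+E_2$ be its two copies. Apply Lemma \ref{l:noise}(a) three ways.
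\begin{itemize}
\item With an orthonormal basis of the range of $X$, it gives $|\langle Xz,E_iz\rangle|\le\sqrt\eta\|Xz\|$ for all unit vectors $z$.
\item On each $J$ separately, it gives $\|E_1\|^2\le K_I\eta$.
\item Conditionally on $E_1$, it gives $\|E_1^\top E_2\|\le\eta\sqrt{K_I}$.
\end{itemize}
Let $G=X^\top X$, and let $\widehat G$ be the symmetric part of $(X+E_1)^\top(X+E_2)$. For every unit $z$,
\[
|z^\top(\widehat G-G)z|\le2\sqrt\eta\|Xz\|+\eta\sqrt{K_I}\le\tfrac12z^\top Gz+\tau .
\]
If $\widehat P$ projects on the top $\bar r$ eigenvectors of $\widehat G$, then for every projector $P_*$ of the same rank,
\begin{equation}\label{gain}
\Tr(G\widehat P)\ge\tfrac13\Tr(GP_*)-\tfrac43\bar r\tau .
\end{equation}
The same holds on the other side, with $G'=\sum_JX_JX_J^\top$.

Choose $P_*$ whose range contains the rows of all $A_JP^\perp$, and $Q_*$ whose range contains the columns of all $Q^\perp B_J$. Then $\|Q_*^\perp X_JP_*^\perp\|_F\le\|R_J\|_F$, so
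\[
\Tr(GP_*)+\Tr(G'Q_*)\ge x:=\|X\|_F^2-\|R\|_F^2 .
\]
The round reduces $\|X\|_F^2$ by at least the larger of the two gains \eqref{gain}. Hence $x$ is replaced by at most $\frac56x+\frac43\bar r\tau$. Initially $x\le1$ by Bessel's inequality. After $\lceil6\ell\rceil$ rounds, $x\le N^{-1}+8\bar r\tau\le9\bar r\tau$.
\end{proof}

The next lemma places no restriction on how far the exceptional rows lie from the subspace.

\begin{lemma}\label{l:resolve}
Fix $S$ in Step 2 and write $\kappa=\kappa_S$. Suppose that all but $b_S$ of the vectors $\theta_j$ are within distance $\sqrt\kappa$ of a subspace $\mathcal V$ of dimension at most $\bar r$. Then at most $2b_S+a_0$ rows are unresolved at $S$, where
\[
a_0=80\bar r(\varepsilon K_SD+\eta^2/h)/\kappa .
\]
Every resolved row satisfies $\|\Pi_S^\perp\theta_j\|^2\le12\kappa$.
\end{lemma}

\begin{proof}
We may assume $|S|>h$. In a given round put $x_j=\|\Pi^\perp\theta_j\|^2$. The noise in $y_j$ lies in at most $K_SD$ dimensions and has variance at most $\sigma^2$ in each direction. Each inner product in Step 2(a) therefore has mean $x_j$ and variance at most $2\sigma^2x_j+\sigma^4K_SD$. By Chebyshev's inequality, it is within $(x_j+\kappa)/10$ of $x_j$ with probability at least $3/4$. By Hoeffding's inequality, the median is within this distance with probability at least $1-N^{-10}$.

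A row that is deactivated thus has $x_j\le12\kappa$, and $x_j$ can only decrease afterwards. A row that stays active has $x_j>9\kappa$ and $|\hat x_j-x_j|\le x_j/9$.

Suppose that $a>2b_S+a_0$ rows stay active. Let $X$ have rows $\Pi^\perp\theta_j/\sqrt{\hat x_j}$ for these $j$, and let $\Pi_*$ project on $\Pi^\perp\mathcal V$. At least $a/2$ rows of $X\Pi_*$ have squared norm at least $(x_j-\kappa)/\hat x_j\ge4/5$. Hence $\|X\Pi_*\|_F^2\ge2a/5$.

The matrix in Step 2(b) is $X+\Xi$. By Lemma \ref{l:noise}(b),
\[
\bar r\|\Xi\|^2\le\frac{\bar r\{\varepsilon(a+K_SD)+\eta^2/h\}}{10\kappa}\le\frac a{400}.
\]
The projector $\widehat\Pi$ on its top $\bar r$ right singular vectors therefore satisfies
\[
\|X\widehat\Pi\|_F\ge\|X\Pi_*\|_F-2\sqrt{\bar r}\,\|\Xi\|\ge(\sqrt{0.4}-0.1)\sqrt a .
\]
If $x_j^+$ denotes the value after the update, then
\[
\sum_{j\text{ active}}\frac{x_j-x_j^+}{x_j}\ge\frac89\|X\widehat\Pi\|_F^2\ge\frac a4 .
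\]

Consider the potential $\Phi=\sum_{j\text{ active}}\log(1+x_j/\kappa)$. Since $x_j>9\kappa$, concavity shows that the update lowers $\Phi$ by at least $a/5$. Deactivation can only lower it further. Also $\Phi\le2a\ell\le N^2$, because $x_j\le1$ and $\kappa\ge1/N$. Each such round therefore multiplies $\Phi$ by at most $1-1/(10\ell)$.

After $\lceil20\ell^2\rceil$ such rounds we would have $\Phi\le1$, whereas a single active row contributes more than $\log10$. So the number of active rows falls to at most $2b_S+a_0$, and it never increases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:block}]
The horizontal concatenation $(B_JP)_{J\subset S}$ has rank at most $\bar r$. Take $\mathcal V$ to be its row space. The squared distance from $\theta_j$ to $\mathcal V$ is at most $2a_j(S)+2\sum_{J\subset S}\|\e_j^\top R_J\|^2$. Thus Lemma \ref{l:resolve} applies with
\[
\kappa_Sb_S\le2\sum_{j=1}^m\min(a_j(S),\kappa_S)+2\sum_{J\subset S}\|R_J\|_F^2 .
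\]

A pair $(j,S)$ used in Step 3 has expected squared error at most
\[
12\kappa_S+\sigma^2\max(D,\bar r\lceil21\ell^2\rceil)\le13\kappa_S .
\]
For such a pair, either $S=I$ or row $j$ is unresolved at the parent of $S$. The total expected error for the matrices $W_JP$ is therefore at most
\[
13m\kappa_I+26\sum_S\big\{2\kappa_Sb_S+80\bar r(\varepsilon K_SD+\eta^2/h)\big\}.
\]
There are fewer than $2K_I$ intervals $S$, on $O(\ell)$ scales, and $D\lesssim r\ell$. This expression is thus within the asserted bound. The same holds for the matrices $QW_J$. We conclude with Lemma \ref{l:compress} and the identity
\[
W_J=W_JP+QW_JP^\perp+Q^\perp W_JP^\perp .
\]
Clipping does not increase the error, since $T^{-1}\sum_t|\psi_J(t)|\le\sqrt h$ implies $|W_J(j,k)|\le\sqrt h/m$.
\end{proof}

\section{Proof of Theorem \ref{t:upper}}

Put $\bar\eta=r\eta$. We may assume $\bar\eta\le1$, since the loss is at most 4.

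\paragraph{Selection.}
For a candidate on $I$, let $H_I$ be its stacked error. Up to a term that does not depend on the choice, the criterion in Step 4 equals $\sum_I\{\|H_I\|_F^2-2\langle E,H_I\rangle+\eta\}$. By Lemma \ref{l:noise}(c), the selected error is at most
\begin{equation}\label{select}
\sum_I\big(3\|H_I\|_F^2+4\eta\big)
\end{equation}
for every competing choice. It suffices to exhibit one good choice on each level.

We also use Theorem 1 of \citet{klt}. If $\|Z_J-W_J\|\le\sqrt\eta$, as Lemma \ref{l:noise}(a) guarantees, the thresholded candidate has squared error at most
\begin{equation}\label{svt}
\min_X\big\{\|X-W_J\|_F^2+(1+\sqrt2)^2\eta\rank X\big\}.
\end{equation}

\paragraph{Approximation on $\Fac$.}
For fixed $\alpha$, the ball $\mathcal B$ grows with $p$. If $\beta>2\beta_0$, increase $p$ until $\beta=2\beta_0$. We may thus assume $\beta\le2\beta_0$. Set
\[
\mathcal R=\bar\eta^{2\beta/(2\beta+1)},\qquad h_0=\bar\eta^{1/(4\beta_0+1)},\qquad\text{so that}\quad h_0^{4\beta_0}=\bar\eta/h_0\le\mathcal R .
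\]
Write $M_t=U_tV_t^\top$. Let $U^I_t$ and $V^I_t$ consist of the best polynomial approximants of the $u_j$ and $v_k$ on $I$. Their rows have norm at most 2 on $I$. Define
\[
\omega(I)=\frac1m\Big\{\sum_j\osc(u_j,I)^2+\sum_k\osc(v_k,I)^2\Big\}.
\]
This is monotone in $I$, and $\sum_{|I|=g}\omega(I)\le2L^2g^{2\alpha}$ because $p\le2$.

For $0<g\le1$, let $\mathcal P_g$ be the partition into maximal intervals with $\omega(I)\le g^{2\beta_0}$. At scale $s$, at most $\min(1/s,\,2L^2s^{2\alpha}g^{-2\beta_0})\lesssim1/g$ intervals violate this inequality. Hence
\begin{equation}\label{count}
\#\mathcal P_g\lesssim\ell/g .
\end{equation}

On a wavelet level, $\psi_J$ annihilates $U^J(V^J)^\top$. Suppressing $t$, we have
\[
M-U^J(V^J)^\top=(U-U^J)V^\top+U^J(V-V^J)^\top .
\]
It follows that
\begin{equation}\label{energy}
\sum_{|J|=h}\|W_J\|_F^2\le9h\sum_{|J|=h}\omega(J)\lesssim h^{2\beta_0}.
\end{equation}
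For $J\subset I$, the same difference equals
\[
(U-U^J)(V^I)^\top+U^I(V-V^J)^\top+\big\{(U-U^J)(V-V^I)^\top+(U^J-U^I)(V-V^J)^\top\big\}.
\]
Let $A_J,B_J,R_J$ be the coefficients of these three terms. The columns of $V^I_t$, over all $t$, span at most $qr$ dimensions, and likewise for $U_t^I$. So Theorem \ref{t:block} applies, with
\begin{equation}\label{sizes}
a_j(S)\le\frac{4h}m\sum_{J\subset S}\osc(u_j,J)^2,\qquad\|R_J\|_F^2\le9h\,\omega(J)\,\omega(I),
\end{equation}
and the analogous bound for $a_{m+k}(S)$.

Next, on any interval $I$,
\[
M=\big\{U(V^I)^\top+U^I(V-V^I)^\top\big\}+(U-U^I)(V-V^I)^\top .
\]
Any weighted sum over $t\in I$ of the term in braces has rank at most $2\bar r$. The last term has Frobenius norm at most $m\,\omega(I)$. Apply this on the intersections of the intervals $J$ with the members of $\mathcal P_{h_0}$. By \eqref{svt} and \eqref{count}, thresholding on any family $\mathcal J$ of intervals of one level has total error at most
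\begin{equation}\label{singles}
h_0^{4\beta_0}+C\bar\eta(\#\mathcal J+\ell/h_0)\lesssim\bar\eta\,\#\mathcal J+\ell\,\mathcal R .
\end{equation}
This also holds on the levels of global polynomials.

\paragraph{The charge for one line.}
Let $f\in\mathcal B$ and $h\le s\le1$. We claim that
\begin{equation}\label{line}
\sum_{|S|=s}\min\Big(h\sum_{J\subset S}\osc(f,J)^2,\ \bar\eta\sqrt{s/h}\Big)\le L^p\,\mathcal R .
\end{equation}
Put $w=\sqrt{sh}\le s$. The second argument of the minimum bounds the sum by $\bar\eta/w$. The inequality $\min(x,y)\le x^{p/2}y^{1-p/2}$ and condition \eqref{ball} bound it by
\[
L^ph^{p\beta_0}\big(\bar\eta\sqrt{s/h}\big)^{1-p/2}
=L^p\bar\eta^{1-p/2}w^{p\beta_0}(w/s)^{p(2\beta_0-\beta)}
\le L^p\bar\eta^{1-p/2}w^{p\beta_0}.
\]
The last step is where $\beta\le2\beta_0$ enters. Use the first bound for $w\ge\bar\eta^{1/(2\beta+1)}$ and the second otherwise. This proves \eqref{line}.

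\paragraph{Proof of (i).}
If $h\ge h_0$, threshold on every $J$ and use \eqref{singles}. If $h\le h_0^2$, choose zero and use \eqref{energy}. The latter bound also covers the omitted levels, since $\eta\le\bar\eta\le h_0^3$.

If $h_0^2<h<h_0$, put $g=h_0^2/h\in(h_0,1)$. Use $\widehat W^I$ on the members $I$ of $\mathcal P_g$ of length at least $h$. Threshold on the remaining $J$. There are $O(\ell/g)$ of these, so by \eqref{singles} they contribute $O(\ell\mathcal R)$. Summed over $I$, the terms of Theorem \ref{t:block} satisfy
\begin{align*}
\sum_I\sum_{J\subset I}\|R_J\|_F^2&\lesssim(hg)^{2\beta_0}\le\mathcal R,\\
\bar\eta\sum_I\sqrt{K_I}&\le\bar\eta\sqrt{\#\mathcal P_g/h}\lesssim\sqrt\ell\,\mathcal R,\\
\sum_I\sum_{S}\sum_j\min\big(a_j(S),r\varepsilon\sqrt{K_S}\big)&\lesssim\ell\,\mathcal R,\\
\sum_IK_I\Big(r^2\ell^2\varepsilon+\frac{r\eta^2}h\Big)&\le\frac{\bar\eta}{h_0}\Big(\frac{\ell^2r}{mh_0}+\frac{\bar\eta}{h_0^3}\Big)\lesssim\ell^2\,\mathcal R .
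\end{align*}
The first and third lines follow from \eqref{sizes} and \eqref{line}. The last uses $h_0\ge r/m$, which follows from the condition on $N$.

By \eqref{select}, each of the $O(\ell)$ levels has expected error $O(\ell^2\mathcal R)$. Since $\mathcal R\lesssim\ell^5\rho(\beta)$, part (i) follows.

\paragraph{Proof of (ii).}
Now take $\omega(I)=m^{-2}\sum_{j,k}\osc(M(j,k),I)^2$. The bounds \eqref{count} and \eqref{energy} remain valid.

In each $I$, choose $\min(q,\#I)$ nodes maximizing the absolute Vandermonde determinant. Their Lagrange polynomials are bounded by one on $I$. The interpolant of $M$ at these nodes thus has Frobenius error at most $(q+1)m\sqrt{\omega(I)}$. Every weighted sum of its values is a combination of at most $q$ matrices $M_t$, so it has rank at most $qr$.

Put $h_1=\bar\eta^{1/(2\beta_0+1)}$ and use $\mathcal P_{h_1}$ in \eqref{svt}. Thresholding on a level with $h\ge h_1$ has error $O(h_1^{2\beta_0}+\ell\bar\eta/h_1)=O(\ell h_1^{2\beta_0})$. On finer levels choose zero. Summing over levels proves (ii). \qed

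\section{Proofs of Theorem \ref{t:minimax} and Proposition \ref{p:pool}}

\paragraph{Exhaustive search.}
We use adaptive partitions as in \citet{bs}. Put $\epsilon=rm/N$. For $f\in\mathcal B$, take the maximal intervals with $|I|\osc(f,I)^2\le\epsilon$. At scale $h$, at most
\[
\min\{1/h,\ (Lh^{\beta_0}/\sqrt\epsilon)^p\}\lesssim\epsilon^{-1/(2\beta+1)}
\]
intervals violate this inequality. So $f$ is approximated, with mean squared error at most $k\epsilon$, by a piecewise polynomial with at most $k=C\ell\epsilon^{-1/(2\beta+1)}$ pieces.

Round the values of each piece at the nodes above to multiples of $1/N$, and project the resulting trajectory on the unit ball. Doing this for all $2m$ lines gives a finite family of paths with entries in $[-1,1]$. Its log-cardinality is $O(mkr\ell)$, and it approximates every member of $\Fac$ with loss $O(k\epsilon)$.

Choose a member by least squares. For a candidate $M'$, the excess squared residuals are bounded by $C\sqrt\ell$. Their sum has mean $N\mathcal L(M',M)$ and variance $O(N\mathcal L(M',M))$. Bernstein's inequality and a union bound give risk $O(k\epsilon+mkr\ell^2/N)=O(\ell^3\rho(\beta))$.

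\paragraph{Bumps.}
Fix a smooth $\phi:\R\to[0,1]$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Given a dyadic $g\ge1/T$, divide time into $1/g$ \emph{windows} and set
\[
\phi_w(t)=\phi\Big(\frac{t-1/2}{gT}-w\Big),\qquad w=0,\dots,1/g-1 .
\]
At least half the times in window $w$ have $\phi_w(t)=1$. We call them \emph{plateau} times.

Consider a combination of $k$ of these bumps with coefficients bounded by $A$. For $h\le g$, Taylor's theorem bounds the left side of \eqref{ball} by $CAk^{1/p}(h/g)^{q-1/p}$. For $h\ge g$ it is at most $Ak^{1/p}$. Since $q-1/p\ge\alpha$, the combination lies in $\mathcal B$ whenever
\begin{equation}\label{bump}
Ak^{1/p}\le c_0g^\alpha,
\end{equation}
where $c_0\le1/2$ is a small constant.

Let $g_s$ be the largest dyadic number not exceeding $(m/N)^{1/(2s+1)}$. Under Assumption \ref{a:regime}, $1/T\le g_s\le1/2$ and $g_{\beta_0}\ge2/m$.

\paragraph{Minimax lower bounds.}
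We use Assouad's lemma \citep[Chapter 2]{tsy} in the following form. Let $G_1,\dots,G_d$ be paths with disjoint supports and $\mathcal L(G_i,0)=\mu\le1/(4N)$. Two neighbors in the family $\{\sum_i\pm G_i\}$ have Kullback--Leibler divergence $2N\mu\le1/2$, and the minimax risk on this family is at least $d\mu/4$.

For $\Fac$, take $g=g_\beta$, $v_k\equiv1$ and $u_j=c_0g^\beta\sum_w\pm\phi_w$. Here $d=m/g$ and $\mu\asymp g^{2\beta+1}/m$, with $\mu\le1/(4N)$. The risk is at least $cg^{2\beta}$.

For $\Ent$, take $g=g_{\beta_0}$ and assign $mg$ rows to each window, with row $j$ assigned to window $z_j$. Put
\[
M_t(j,k)=c_0g^\alpha\phi_{z_j}(t)\,\varsigma_{z_jk},\qquad\varsigma_{wk}\in\{-1,1\}.
\]
Each $M_t$ has rank at most one, and each entry is a single bump. Here $d=m/g$ and $\mu\asymp g^{2\alpha+2}/m$, again with $\mu\le1/(4N)$. The risk is at least $cg^{2\beta_0}$. \qed

\begin{proof}[Proof of Proposition \ref{p:pool}]
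Take $g=g_{\beta_0}$, $A=c_0g^\alpha$, $v_k\equiv1$ and $u_j=\frac12\pm A\phi_{z_j}$, with every combination of window and sign used equally often. Fix a plateau time $t$ of a window $w$. Let $\mathbf u,\mathbf v$ be the unit singular vectors of $M_t$, and let $P$ project on $\mathbf u$. Let $\delta$ be the Frobenius error of the estimator at $t$ divided by $\|M_t\|_F$, which is at least $m/2$.

Suppose $\delta\le1/4$. A leading singular pair of $\bar Z_t$ is also leading for the estimator, so its angles with $\mathbf u$ and $\mathbf v$ have sines at most $4\delta/3$. Hence
\[
\|\bar Z_t\mathbf v\|\ge\sqrt{8/9}\,\|\bar Z_t\|,\qquad\|P^\perp\bar Z_t\mathbf v\|\le\tfrac83\delta\|\bar Z_t\| .
\]
Thus $y=\bar Z_t\mathbf v/m$ satisfies $\|P^\perp y\|\le4\delta\|y\|$. This is trivially true for $\delta>1/4$ as well, so
\[
\E\delta^2\ge\frac{(\E\|P^\perp y\|)^2}{16\,\E\|y\|^2}.
\]

Put $\nu=(m/n)\sum_\tau w_{t\tau}^2$. Then $\E y_j=m^{-1/2}\sum_\tau w_{t\tau}u_j(\tau)$ and $\E\|y\|^2\le1+2\nu$. Given the design, $P^\perp y$ is Gaussian with total variance at least $\nu/2$, so $\E\|P^\perp y\|\ge c\sqrt\nu$. If $\nu\ge m/(4Ng)$, this gives $\E\delta^2\ge cg^{2\beta_0}$.

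Otherwise, the Cauchy--Schwarz inequality gives $a:=\sum_\tau w_{t\tau}\phi_w(\tau)\le1/2$. The rows assigned to $w$ form $mg/2$ pairs of opposite sign. On each pair, $\sqrt m\,\E y$ equals $(\frac12+aA,\frac12-aA)$, which has distance at least $A/2$ from the line spanned by $(\frac12+A,\frac12-A)$. So $\|P^\perp\E y\|^2\ge gA^2/8$, and again $\E\delta^2\ge cg^{2\beta_0}$. Average over the plateau times.
\end{proof}

\section{Proof of Theorem \ref{t:degree}}

Take $g=g_{2\beta_0}$ and $\vartheta=c_1g^{2\alpha}/\Delta^2$, with $c_1=\min(c_0^2,1/7)$. Give each line an independent uniform window $w$ and the trajectory $\sqrt\vartheta\,\phi_w$. By \eqref{bump}, the path always lies in $\Fac$. Let $\pi=Ng/m^2$ be the expected number of observations of an entry in a window. The choice of $g$ and Assumption \ref{a:regime} give
\begin{equation}\label{ks}
\max(1,\ \pi,\ \pi mg^2)\le g^{-4\alpha}.
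\end{equation}

Fix an entry and a plateau time. The target is $\vartheta\chi_0$, where $\chi_0$ indicates that its row and column both chose the window of that time. Define $\chi_i$ similarly for observation $i$. Its signal is $\chi_i$ times a known number in $[0,\vartheta]$.

We use Fact 1.1, Theorem 2.2 and Section 2.5 of \citet{sw}. When a random signal vector is observed in standard Gaussian noise, every polynomial of degree at most $\Delta$ estimates a target $x$ with mean squared error at least
\[
\E x^2-\sum_{d=0}^\Delta\ \sum_{\{i_1,\dots,i_d\}}\operatorname{cum}(x,\text{signal}_{i_1},\dots,\text{signal}_{i_d})^2 .
\]
The inner sum is over multisets, and we have dropped their factorial denominators. Their correlation bound is applied to $\E(x\mid\text{signal})$, which has the same joint cumulants. We use this bound conditionally on the design.

View the target and the observations as edges between rows and columns. By independence, a cumulant vanishes unless its edges form a connected graph. In that case, the observations can be ordered so that each shares a line with the target or with an earlier observation. Call such a sequence admissible.

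Let $k$ be the number of distinct (line, window) pairs in the target and the sequence. In the expansion of the cumulant over set partitions, each product of moments is at most $g^k$. The absolute coefficients sum to at most $(d+1)^d$. Therefore
\[
|\operatorname{cum}(\chi_0,\chi_{i_1},\dots,\chi_{i_d})|\le(d+1)^dg^k .
\]

Let $\Sigma_d$ be the expectation, over the design, of $\sum g^{2k}$ over admissible sequences of length $d$. Then $\Sigma_0=g^4$. The $d$th term may repeat an earlier observation, in at most $d-1$ ways and without changing $k$. Otherwise its position is independent of the earlier ones, and each (entry, window) receives on average at most $\pi$ such observations. The numbers of admissible (entry, window) choices that raise $k$ by $0$, $1$ and $2$ are at most $d^2$, $2dm$ and $2dm/g$. By \eqref{ks},
\[
\Sigma_d\le\big\{d-1+\pi(d^2+2dmg^2+2dmg^3)\big\}\Sigma_{d-1}\le6d^2g^{-4\alpha}\Sigma_{d-1}.
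\]
The expected sum of squared cumulants is consequently at most
\[
\sum_{d\le\Delta}\vartheta^{2d+2}(d+1)^{2d}\Sigma_d\le\vartheta^2g^4\sum_{d\ge0}(24c_1^2)^d\le2\vartheta^2g^4 .
\]
Since $\E x^2=\vartheta^2g^2$ and $g\le1/2$, the error is at least $\vartheta^2g^2/2$. Averaging over entries and times gives Bayes risk at least $\vartheta^2g^2/4=c\Delta^{-4}g^{4\beta_0}$. \qed

\section{Proof of Theorem \ref{t:clique}}

We hide a planted clique instance in one time window. The conversion to Gaussian noise follows \citet{mw}, and the Hadamard step is a form of the reflection cloning of \citet{bbh}.

We may assume $\delta<1/4$. Put $g=g_{2\beta_0}$ and $s=\lfloor m^{1/2-\delta}\rfloor$. The bounds on $N$ give $Ng/m^2\ge1/2$ and $g\sqrt m\ge1/2$. Choose a power of two $b\asymp g\sqrt m$ with $1\le b\le m$. Let $H$ be the orthogonal $m\times m$ matrix whose diagonal blocks are normalized Hadamard matrices of order $b$. Set
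\[
\lambda^2=g^{2\beta_0}\sqrt m\,\ell^{-C_2},\qquad C_2=3+2/p .
\]

\paragraph{The path.}
Given a graph on $2m$ vertices with a planted clique of size $2s$, assign it to a uniformly random window. Generate independent instances for the other windows. Split the vertices into two fixed halves, and let $x_w,y_w\in\{0,1\}^m$ indicate the clique of window $w$ in them. Define
\[
u(t)=\lambda\sum_w\phi_w(t)Hx_w,\qquad v(t)=\lambda\sum_w\phi_w(t)Hy_w,\qquad M_t=u(t)v(t)^\top .
\]
Counted over all windows, a block of $b$ vertices contains on average $bs/(mg)=O(m^{-\delta})$ clique vertices. By Chernoff's bound, with probability tending to one no block contains more than $\ell$. Each line then has at most $\ell$ bumps, of height at most $\lambda\ell/\sqrt b\asymp g^\alpha\ell^{1-C_2/2}$. By \eqref{bump}, $M\in\Fac$.

\paragraph{The data.}
Let $\varphi_\mu$ be the $N(\mu,1)$ density and take $\mu=1/\ell$. For each pair of vertices in opposite halves, draw from $\varphi_\mu$ if the edge is present. If it is absent, draw from the density proportional to $(2\varphi_0-\varphi_\mu)_+$, by rejection sampling.

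For a pair not contained in the clique, the resulting density is at least $\varphi_0/(1+\gamma)$, where $\gamma=\int(\varphi_\mu-2\varphi_0)_+\le e^{-c\ell^2}$. Up to total variation $o(1)$, we thus obtain independent matrices $\mu x_wy_w^\top+G_w$ with standard Gaussian $G_w$. Multiplying by $H$ and $H^\top$ gives
\[
\Gamma_w=\mu(Hx_w)(Hy_w)^\top+G_w',
\]
where $G_w'$ is again standard Gaussian.

Now draw the design. With probability tending to one, no entry is observed more than $\ell^2Ng/m^2$ times in a window. If $(j,k)$ is observed at times $t_1,t_2,\dots$ of window $w$, let $a$ be the vector with coordinates $\lambda^2\phi_w(t_i)^2/\mu$. Then
\[
\|a\|^2\le\ell^{4-2C_2}g^{4\beta_0+1}N/m\le1 .
\]
Output the responses $a\,\Gamma_w(j,k)+N(0,\mathrm{Id}-aa^\top)$. They have means $M_{t_i}(j,k)$ and identity covariance. Hence, up to total variation $o(1)$, the data follow \eqref{model}.

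\paragraph{Recovering the clique.}
Suppose that an estimator has the risk stated in the theorem. Since
\[
\lambda^4s^2/m^2\asymp g^{4\beta_0}m^{-2\delta}\ell^{-2C_2},
\]
its loss is $o_P(\lambda^4s^2/m^2)$. The instances are independent and identically distributed, so the position of the input is independent of the path and the data. By Markov's inequality, the mean loss within that window is also $o_P(\lambda^4s^2/m^2)$.

Average $\lambda^{-2}H^\top\widehat M_tH$ over the plateau times of that window. This gives a matrix $\widehat C$ with $\|\widehat C-xy^\top\|_F^2=o_P(s^2)$, where $x,y$ indicate the input clique. Both have $(1+o_P(1))s$ nonzero coordinates. Let $\widehat S$ be the set of rows of $\widehat C$ with norm at least $\sqrt s/2$. It differs from the support of $x$ in $o_P(s)$ elements.

By Hoeffding's inequality, with probability tending to one every vertex outside the clique has at most $0.6s$ neighbors in the support of $x$. The clique is then exactly the set of vertices with at least $0.8s$ neighbors in $\widehat S$.

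The reduction runs in polynomial time. If $n$ and $T$ are not supplied, it can try their polynomially many values and check each output. This contradicts the planted clique conjecture. \qed

\end{document}
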